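# Non-Stationary Bandits with Knapsacks at the Minimax Rate, with Many Resources and Unknown Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner pulls one of $m$ arms in each of $T$ rounds and holds $bT$ units of each of $d$ resources. The mean rewards drift by $V_1$ in total, and the mean consumption of each resource drifts by at most $V_2$. Existing regret bounds pay for $dV_2$, even when the drift is given. We show that the factor $d$ can be removed, and we find the correct powers of $b$. Our algorithm, Priced-Audit, knows neither $V_1$ nor $V_2$ and never exceeds a budget. Its regret is
$$\widetilde O\Big(\sqrt{mT/b}+m^{1/3}\big(V_1+V_2/b^2\big)^{1/3}T^{2/3}\Big)+\Gamma_b ,$$
where $\Gamma_b$ is the value of moving budget between rounds and $d$ enters only through logarithms. A matching lower bound holds for learners that are given all the parameters. This determines the minimax regret up to logarithmic factors.

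## 1 Introduction

In Bandits with Knapsacks (BwK), each pull earns a reward and draws on several finite resources (Badanidiyuru et al., 2018). There may be many resources, such as the links of a network, and each may drift on its own schedule.

Liu et al. (2022) track drifting means when the amount of drift is given. Anonymous (2026) removes that input with the algorithm Vector-MASTER. For constant $b$, its regret is
$$\widetilde O\big(\sqrt{mT}+m^{1/3}(V_1+dV_2)^{1/3}T^{2/3}\big)+\Gamma_b .$$
That paper also proves that $\Gamma_b$ cannot be dropped. We call the rest of the bound the tracking term.

The tracking term has two weaknesses. First, both methods impose every estimated constraint in every round. One outdated estimate can then exclude the best decision, so the drifts of all resources add up. Second, Vector-MASTER keeps one history for rewards and consumptions. Consumptions need $1/b$ times more data, so reward drift becomes expensive when the budget is small.

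*What is the smallest possible tracking term, and can it be reached without knowing the drift?*

This paper has three contributions.

**Priced-Audit.** The algorithm may exceed the per-round budget, at a price. Each resource has its own price, which doubles as its excess accumulates. Randomly scheduled auditors check whether the main learner's data are too old.

**A smaller tracking term.** Theorem 1 replaces $dV_2$ by $V_2$ and lowers the power of $1/b$ in every term. It also improves on the bound for known drift. With $m$, $b$, $V_1$, $V_2$ constant and $d=T$, the earlier tracking terms can be linear in $T$, while the new one is $\widetilde O(T^{2/3})$.

**A matching lower bound.** Theorem 3 shows that the bound is optimal in $m,d,T,b,V_1,V_2$ and $\Gamma_b$ together, up to logarithms. Proposition 4 shows that the factor $d$ returns if each round is charged for its worst resource.

## 2 Related work

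Table 1 lists the closest bounds. The quantity $\widetilde V_2$ lies between $V_2$ and $dV_2$ and is defined in Section 3.

Table 1: Tracking terms under a hard budget, without logarithms. The second row gives the leading terms of equation (18) of that paper.

| Reference | Needs $V_1,V_2$ | Tracking term |
|---|---|---|
| Liu et al. (2022), constant $b$ | yes | $\sqrt{mT}+m^{1/3}(V_1+dV_2)^{1/3}T^{2/3}$ |
| Anonymous (2026) | no | $\sqrt{mT}/b+m^{1/3}(V_1/b^2+\widetilde V_2/b^3)^{1/3}T^{2/3}$ |
| Theorem 1, tight by Theorem 3 | no | $\sqrt{mT/b}+m^{1/3}(V_1+V_2/b^2)^{1/3}T^{2/3}$ |

**BwK with a hard budget.** The optimal stationary rate is $\widetilde\Theta(\sqrt{m\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{m/B})$ for budget $B$ (Badanidiyuru et al., 2018; Agrawal & Devanur, 2014). Its worst case is our first term, and we use multiplicative confidence bounds as those papers do. Liu et al. (2022) introduced the drifting model and separate windows for rewards and consumptions. They also gave lower bounds for each kind of drift. We compare with their results only at constant $b$. From Anonymous (2026) we take $\Gamma_b$, the one-unit reserve, and the conversion of overspending into lost rounds.

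**Unknown non-stationarity.** Random replays at many lengths are due to Auer et al. (2019), Chen et al. (2019), and Wei & Luo (2021). We use their square-root schedule. Zhang (2026) studies unconstrained adversarial bandits. He separates a main learner's rounds from its challengers' rounds at random, and lets earned credit pay for doubling a parameter. We use both ideas. Intersecting confidence intervals over windows goes back to Goldenshluger & Nemirovski (1997). None of these works has a budget.

**Prices and other benchmarks.** Exponential prices come from online routing (Awerbuch et al., 1993). They give logarithmic dependence on $d$ in stationary and adversarial BwK (Badanidiyuru et al., 2018; Kesselheim & Singla, 2020). Sinha & Vaze (2024) apply an exponential potential to clipped violations. Here such prices absorb the drift of the estimates, and the new difficulty is that they react to the replay coins. Slivkins et al. (2023) measure change by the number of switches, and Braverman et al. (2025) compete with nearly paced spending of one resource. Si Salem (2026) treats one soft constraint.

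## 3 Problem setting

The model is that of Liu et al. (2022) and Anonymous (2026). There are $m\ge2$ arms, one of which is a known null arm that earns and consumes nothing. Each of $d$ resources has budget $B=bT\ge2$, with $b\in(0,1]$.

Round $t$ has a random table of rewards and consumptions in $[0,1]$. The tables are independent, and their laws are fixed in advance. The mean rewards are $\mu_t\in[0,1]^m$, and the mean consumptions of resource $j$ are $C_{t,j}\in[0,1]^m$. The learner pulls an arm $i_t$ and sees only its reward $R_t$ and its consumptions $Z_{t,j}$.

Let $\tau_B$ be the first round in which some total consumption exceeds $B$, or $T+1$ if there is none. Only rewards before $\tau_B$ count. Let $\mathrm{OPT}$ be the best expected reward of a policy that knows all the laws, and let $\mathrm{Reg}_T=\mathrm{OPT}-\mathbb E\sum_{t<\tau_B}R_t$. The drift is measured by
$$V_1=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty,\qquad V_2=\max_j\sum_{t<T}\|C_{t+1,j}-C_{t,j}\|_\infty .$$
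Moving the maximum inside the sum gives $\widetilde V_2$. We write $V=V_1+V_2/b^2$.

The per-round value is
$$\phi_t=\max\{\mu_t^\top x:\ x\in\Delta_m,\ C_{t,j}^\top x\le b\ \text{ for all }j\},$$
with maximizer $x_t^*$. The global value $\mathrm{LP}(B)$ maximizes $\sum_t\mu_t^\top x_t$ over $x_t\in\Delta_m$, subject to $\sum_tC_{t,j}^\top x_t\le B$ for all $j$. The allocation gap is $\Gamma_b=\mathrm{LP}(B)-\sum_t\phi_t\ge0$.

Counting its crossing pull, a policy spends at most $B+1$ of each resource. So its unconditional arm distributions are feasible for $\mathrm{LP}(B+1)$. Mixing them with the null arm gives the known comparison
$$\mathrm{OPT}\le(1+1/B)\,\mathrm{LP}(B)\le\sum_t\phi_t+\Gamma_b+1/b. \tag{1}$$

**Example 1 (Resources that take turns).** Let $b\le1/2$, and let two real arms have reward one. Split the horizon into $d$ equal stretches. In stretch $j$, one of the arms uses $2b$ of resource $j$. Every other consumption of a real arm is $b$. Then $\Gamma_b=0$ and $V_2\le2b$, but $\widetilde V_2=(d-1)b$. A learner that ignores all the changes overspends each resource by at most $B/d$.

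So a brief change in one resource need not be tracked. The algorithm must find out which resources it can afford to ignore.

## 4 Priced-Audit

### 4.1 Levels and blocks

Given $\delta\in(0,1)$, set
$$\ell=\lceil20\log_2(mdT/\delta)\rceil,\qquad \Lambda=100\ell^2,\qquad H=\lceil32m\ell^3/b\rceil .$$
If $H\ge T$, play the null arm throughout. Otherwise let $K=\lceil\log_4(T/H)\rceil$ and $n=K+1$. For each level $k=0,\dots,K$, define
$$\epsilon_k=2^{k-K},\qquad h_k=H/\epsilon_k^2,\qquad a_k=\epsilon_kh_k,\qquad E_k=\epsilon_kh_0 .$$
Level $k$ reaches accuracy $\epsilon_k$ in $h_k$ rounds. Its error allowance is $a_k$ for those rounds and $E_k$ for the whole horizon.

The algorithm runs in epochs $e=0,1,\dots$, each starting from a blank state. Epoch $e$ has one learner for each level $k\ge e$. Learner $e$ is the *leader*, and the others are *auditors*.

Let $s$ be the first round of the epoch. The level-$k$ *blocks* are the consecutive intervals of length $h_k$ starting at $s$, cut off at $T$. Each is *active* independently with probability $p_k=2^{e-k}$. Note that
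$$T\le h_0<4T,\qquad a_k=2^{-k}E_0,\qquad E_k=2^kE_0,\qquad a_k/p_k=4^{-e}E_e . \tag{2}$$
In particular, level $k$ has at most $4^k$ blocks.

### 4.2 Confidence bounds

Each learner keeps its own record of pulls. Let $N=N_i^k(u,t)$ count the pulls of arm $i$ that learner $k$ recorded in rounds $u,\dots,t-1$. Let $X_0$ be their total reward, and let $X_j$ be their total consumption of resource $j$. For a real look-back $w\ge0$, define
$$U_{t,i}^k=\min\Big\{1,\min_{u\ge t-bh_k,\ \eta}\frac{(1+\eta)(X_0+\ell/\eta)}{N}\Big\},\qquad L_{t,j,i}^k(w)=\max\Big\{0,\max_{u\ge t-w,\ \eta}\frac{X_j-\ell/\eta}{(1+\eta)N}\Big\}.$$
Here $s\le u\le t$ and $\eta\in\{\epsilon_0,\dots,\epsilon_K\}$, and terms with $N=0$ are omitted. Rewards look back only $bh_k$ rounds, while consumptions normally look back $h_k$ rounds.

The estimated relative excess of a mixture $x$ on resource $j$ is
$$v_{t,j}^k(x;w)=\big(L_{t,j}^k(w)^\top x/b-1\big)^+\in[0,1/b].$$
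It is nondecreasing in $w$, and it is zero at the null arm.

### 4.3 Prices and bids

Learner $k$ keeps a total excess $Q_{t,j}^k$ for each resource, starting at zero. Its price for that resource is
$$\lambda_{t,j}^k=d^{-1}\,2^{\lfloor Q_{t,j}^k/E_e\rfloor}.$$
Set $w_{t,j}^k=h_k$ if this price has not changed since the first round of the current level-$k$ block. Otherwise set $w_{t,j}^k=p_kh_k$. For the leader, both values equal $h_e$.

In an active block, learner $k$ maximizes
$$F_t^k(x)=(U_t^k)^\top x-\sum_j\lambda_{t,j}^k\,v_{t,j}^k(x;w_{t,j}^k)-4\cdot\mathbf 1\{k>e\}\sum_j\lambda_{t,j}^e\,v_{t,j}^k(x;h_k) \tag{3}$$
over $\Delta_m$. This is a linear program. Let $x_t^k$ be a maximizer, chosen by a fixed rule, and let $g_t^k$ be the value. Comparison with the null arm gives $g_t^k\ge0$.

The leader always *bids*. An auditor bids if its block is active and $g_t^k>g_t^e$. Let $\chi_t^k$ be the indicator of a bid. Every bid is charged, whether or not it is played:
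$$Q_{t+1,j}^k=Q_{t,j}^k+\chi_t^k\,v_{t,j}^k(x_t^k;w_{t,j}^k). \tag{4}$$

### 4.4 Tests and epochs

An auditor's block is *flagged* once the running sum of $\chi_t^k(g_t^k-g_t^e)$ in that block reaches $16\Lambda a_k$. Two tests can end the epoch after round $t$.

- **(A)** Some level has more than $4^e+\ell$ flagged blocks.
- **(P)** Some learner has $\sum_j\lambda_{t+1,j}^k>\Lambda$.

**Algorithm 1: Priced-Audit**

*Input:* $m,d,T,B,\delta$. Start epoch $0$. In each round $t$:

1. If some total realized consumption exceeds $B-1$, play the null arm from now on.
2. Compute the bids from (3), and draw $\kappa_t$ uniformly from $\{0,\dots,K\}$.
3. If learner $\kappa_t$ exists and bids, pull $i_t\sim x_t^{\kappa_t}$. Only that learner records the outcome.
4. Otherwise pull $i_t\sim x_t^e$. No learner records the outcome.
5. Apply (4). If (A) or (P) fires, start epoch $e+1$ in round $t+1$.

## 5 Main results

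Write
$$\mathcal R(V_1,V_2)=\sqrt{mT/b}+m^{1/3}\big(V_1+V_2/b^2\big)^{1/3}T^{2/3}.$$

**Theorem 1 (Regret without drift knowledge).** *Priced-Audit respects every budget on every sample path. There is a universal constant $c_0$ such that, in every environment, with probability at least $1-\delta$,*
$$\mathrm{OPT}-\sum_{t<\tau_B}R_t\le c_0\,\ell^{11/2}\,\mathcal R(V_1,V_2)+\Gamma_b .$$
*With $\delta=1/T$, the same bound plus one holds for $\mathrm{Reg}_T$.*

Against Theorem 1 of Anonymous (2026), the stationary term is smaller by a factor $b^{-1/2}$ and the reward-drift term by $b^{-2/3}$. The consumption-drift term is smaller by $(\widetilde V_2/(bV_2))^{1/3}$, which can reach $(d/b)^{1/3}$. The coefficient of $\Gamma_b$ is still one.

The proof is in Appendices A–D. Within an epoch, prices never fall and their sum is at most $\Lambda$. So the drift of each resource can be charged at its final price, and the total charge involves $\Lambda V_2$ in place of $dV_2$.

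If the leader's look-back is too long and its value falls well below $\phi_t$, auditors flag many blocks and the epoch ends. One obstacle remains. During an audit, the auditor's prices may rise on exactly the resources that drift in that block. This error depends on the block's coin, so sampling blocks with probability $p_k$ need not reduce it. Shortening the look-back to $p_kh_k$ restores the factor $p_k$. This is affordable because each price doubles at most $\ell$ times.

Once the look-back is short enough, test (A) stays silent. Test (P) can still fire. In that case a learner has paid high prices, which it does only in exchange for extra reward. That reward covers the overhead of the next epoch.

**Corollary 2 (Constant budget rate).** *If $b$ is bounded below by a positive constant, then*
$$\mathrm{Reg}_T\le\widetilde O\big(\sqrt{mT}+m^{1/3}(V_1+V_2)^{1/3}T^{2/3}\big)+\Gamma_b,$$
*where $\widetilde O$ hides only powers of $\log(mdT)$.*

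**Theorem 3 (Minimax rate).** *There are universal constants $c,B_0>0$ with the following property. Let $m\ge3$, $d\ge1$, $b\le1/4$, $T$ even, and $bT\ge B_0$. Consider the environments with $V_1\le\bar V_1$, $V_2\le\bar V_2$ and $\Gamma_b\le\bar\Gamma$, and put*
$$\mathcal M=\min\Big\{T,\ \mathcal R(\bar V_1,\bar V_2)+\min\big\{\bar\Gamma,\ T(\bar V_1+\bar V_2/b)\big\}\Big\}.$$
*Every policy, even one given $\bar V_1,\bar V_2,\bar\Gamma$, has regret at least $c\mathcal M$ in one of these environments. Priced-Audit has regret $\widetilde O(\mathcal M)$ in all of them.*

The last result shows that removing $d$ requires exceeding the per-round budget.

**Proposition 4 (Per-round accounting costs $d^{1/3}$).** *Let $m\ge3$, $b\le1/2$ and $\bar V_2>0$. Take any policy, and let $x_t$ be its arm distribution given the past. Some environment with $V_1=\Gamma_b=0$ and $V_2\le\bar V_2$ has*
$$\mathbb E\sum_t\Big[\phi_t-\mu_t^\top x_t+\max_j\big(C_{t,j}^\top x_t/b-1\big)^+\Big]\ge c\min\Big\{T,\ \frac{\bar V_2T}{b},\ \Big(\frac{md\bar V_2}{b^2}\Big)^{1/3}T^{2/3}\Big\},$$
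*where $c>0$ is universal.*

Appendix E proves Theorem 3 and Proposition 4.

## 6 Conclusions

The cost of consumption drift is set by the single resource that drifts most. The cost of reward drift does not depend on the budget. One algorithm attains both costs without knowing either drift, and its regret is minimax optimal up to logarithms.

The constants and the logarithmic power are large, and we make no claim about practical performance. The bound is also a worst-case one. A version that scales with $\mathrm{OPT}$, as the stationary rate does, is left open.

## A Runs and uniform events

**The target level.** Let $k^*$ be the least level with $bh_kV\le E_k$, and write $E_*=E_{k^*}$. The condition is equivalent to $E_k^3\ge bHVh_0^2$. Hence
$$E_*\le\max\{\sqrt{Hh_0},\ 2(bHVh_0^2)^{1/3}\}=O(\ell^{3/2}\mathcal R),\qquad bh_kV\le4^{k^*-k}E_*\quad(k\ge k^*). \tag{5}$$
If no such level exists, then $bHV>T$. In that case, and also if $H\ge T$, we have $T=O(\ell^{3/2}\mathcal R)$ and the regret bound is trivial. We exclude both cases.

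The definition of $\ell$ gives
$$\ell\ge40,\qquad n\le\ell,\qquad 1+\ln T\le\ell/2,\qquad \log_2(d\Lambda)\le\ell-2 .$$

**Local drift.** With $u\ge1$ in each maximum, define
$$\omega_{t,0}(w)=\max_{t-bw\le u\le t}\|\mu_u-\mu_t\|_\infty,\qquad \omega_{t,j}(w)=\frac1b\max_{t-w\le u\le t}\|C_{u,j}-C_{t,j}\|_\infty .$$
A one-step change enters at most $bw$ reward windows and at most $w$ consumption windows. So
$$\sum_t\omega_{t,0}(w)\le bwV_1,\qquad \sum_t\omega_{t,j}(w)\le wV_2/b . \tag{6}$$
The two right-hand sides add up to $bwV$.

**Runs.** For each level $e$ and round $s$, the *run* $(e,s)$ is epoch $e$ started at $s$ and continued to $T$, ignoring the tests and the budget. Each run has its own block coins. All runs share the outcome tables, the draws $\kappa_t$, and one uniform variable per round for sampling the arm. Let $\mathcal Z$ be the $\sigma$-field of these shared variables.

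Let $\tau$ be the first round after which a test fires in the run, or $T$ if none does. We call $[s,\tau]$ the epoch of the run. Algorithm 1 without step 1 is a concatenation of such epochs. We call this the *unstopped process*.

The leader records exactly when $\kappa_t=e$, and it is charged in every round. So its whole trajectory in a run is $\mathcal Z$-measurable. An auditor's state at the start of a block depends only on $\mathcal Z$ and the earlier coins of its own level. Call a family of level-$k$ blocks *predictable* if each block's membership is determined by $\mathcal Z$ and the earlier level-$k$ coins.

Given the coins and the past, the arm has distribution $\bar x_t=\sum_k\pi_t^kx_t^k$. Here $\pi_t^k=\chi_t^k/n$ for auditors, and the leader has the remaining weight, which is at least $1/n$.

**Lemma 5 (Multiplicative concentration).** *Let $X$ be the running sum of an adapted sequence in $[0,1]$, and let $M$ be the running sum of its conditional means. Fix $\eta\in(0,1]$. With probability at least $1-2\exp(-\ell)$, at all times,*
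$$X\le(1+\eta)M+\ell/\eta,\qquad M\le(1+\eta)(X+\ell/\eta). \tag{7}$$

*Proof.* By convexity, $\exp\big(\zeta X-(\exp(\zeta)-1)M\big)$ is a supermartingale for every real $\zeta$. Apply Ville's inequality with $\zeta=\pm\eta$. Then use $\exp(\eta)-1\le\eta+\eta^2$ and $1-\exp(-\eta)\ge\eta/(1+\eta)$. □

**Lemma 6 (Joint event).** *With probability at least $1-\delta$, the following hold for all runs and learners.*

1. *For every arm, every $j\in\{0,\dots,d\}$, all $s\le u\le t$, and every $\eta$ in the grid, (7) holds for $X_j$. Here $M$ is the sum of the true means at the recorded pulls.*
2. *For all $s\le u\le u'\le T$,*
$$\sum_{t=u}^{u'}\chi_t^k\sum_i\frac{x_{t,i}^k}{N_i^k(u,t)+1}\le2m\ell^2 . \tag{8}$$
3. *Take any of the three predictable families used in Lemmas 10–12. If $\nu$ of its members lie in an initial segment of the blocks, and $\nu'$ of these are active, then*
$$\nu'\le2p_k\nu+\ell,\qquad p_k\nu\le2(\nu'+\ell). \tag{9}$$
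4. *In the unstopped process, (7) holds with $\eta=\epsilon_0$ for the total reward and for each total consumption. The conditional means are $\mu_t^\top\bar x_t$ and $C_{t,j}^\top\bar x_t$.*

*Proof.* Each item applies Lemma 5. For item 1, condition in each round on the coins, the past, $\kappa_t$ and $i_t$. For items 2 and 4, condition on the coins and the past.

For item 2, take $\eta=1$ and the terms $\mathbf 1\{k\text{ records at }t\}/(N_{i_t}^k(u,t)+1)$. They sum to at most $m(1+\ln T)$. Their conditional means are $1/n$ times the terms in (8). So the left side of (8) is at most $2n(m(1+\ln T)+\ell)\le2m\ell^2$.

For item 3, take $\eta=1$. Reveal $\mathcal Z$ first, and then the level-$k$ coins in order.

There are at most $n^2T\big(Tnm(d+1)+T+3\big)+d+1\le4mdT^5$ applications. Their total failure probability is at most $8mdT^5\exp(-\ell)\le\delta$. □

Appendices B–D work on this event.

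## B Bounds within one epoch

Fix a run $(e,s)$.

**Lemma 7 (Optimism).** *For every learner $k$, round $t$, mixture $x$ and look-back $w$,*
$$(U_t^k)^\top x\ge\mu_t^\top x-\omega_{t,0}(h_k),\qquad v_{t,j}^k(x;w)\le(C_{t,j}^\top x/b-1)^++\omega_{t,j}(w).$$

*Proof.* By (7), each fraction defining $U$ is at least $M/N$, and each fraction defining $L$ is at most $M/N$. The ratio $M/N$ is an average of true means inside the look-back. □

Define the errors on a learner's own bids by
$$\alpha_{t,0}^k=\chi_t^k\big((U_t^k-\mu_t)^\top x_t^k\big)^+,\qquad \alpha_{t,j}^k(w)=\chi_t^k\big(C_{t,j}^\top x_t^k/b-1-4v_{t,j}^k(x_t^k;w)\big)^+ .$$
The second error is nonincreasing in $w$. Write $\alpha_{t,j}^k=\alpha_{t,j}^k(h_k)$.

**Lemma 8 (Accuracy).** *For every level-$k$ block $J$, every level $r\ge k$, and every $j\in\{0,\dots,d\}$,*
$$\sum_{t\in J}\alpha_{t,j}^k\le4\epsilon_rh_k+\sum_{t\in J}\omega_{t,j}(h_r).$$
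*For $j\ge1$, the sum of $\alpha_{t,j}^k(p_kh_k)$ obeys the same bound plus $E_e$.*

*Proof.* Put $\eta=\epsilon_r$. Take a window $[u,t)$ inside the look-back with $N\ge1$. The definitions and (7) give
$$U\le(1+\eta)^2\frac MN+\frac{4\ell}{\eta N},\qquad \frac MN\le(1+\eta)^2L+\frac{4\ell}{\eta N}.$$
Let $\psi_t$ be the round-$t$ term of (8). Use $(1+\eta)^2\le1+3\eta\le4$, $\ 1/N\le2/(N+1)$, and $L^\top x/b\le1+v$. This gives
$$\begin{aligned}
\alpha_{t,0}^k&\le3\eta+8\ell\psi_t/\eta+\omega_{t,0}(h_r)&&\text{if }t-u\le bh_r,\\
\alpha_{t,j}^k(w)&\le3\eta+8\ell\psi_t/(b\eta)+\omega_{t,j}(h_r)&&\text{if }t-u\le\min\{w,h_r\}.
\end{aligned}$$
Arms with $N=0$ are covered because $8\ell/\eta\ge1$.

Cut $J$ into cells, and let $u$ be the first round of the cell containing $t$. By (8), the sum of $8\ell\psi_t/\eta$ over one cell is at most $16m\ell^3/\epsilon_r\le ba_r/2$. The block $J$ contains at most $h_k/h_r$ level-$r$ blocks.

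For rewards, cut each of these into at most $\lceil1/b\rceil\le2/b$ cells of at most $\lfloor bh_r\rfloor+1$ rounds. For consumption with $w=h_k$, use the level-$r$ blocks themselves as cells. In both cases the $\psi_t$ terms total at most $(h_k/h_r)a_r=\epsilon_rh_k$. The terms $3\eta$ add at most $3\epsilon_rh_k$.

For $w=p_kh_k$, also cut after every $\lfloor p_kh_k\rfloor+1$ rounds. This adds at most $1/p_k$ cells. By (2), they cost at most $a_r/p_k\le a_k/p_k\le E_e$. □

Let $P_t^k=\sum_j\lambda_{t,j}^k(Q_{t+1,j}^k-Q_{t,j}^k)$ be what learner $k$ pays at its own prices in round $t$.

**Lemma 9 (Prices).** *For $t\le\tau$ we have $\sum_j\lambda_{t,j}^k\le\Lambda$. Each price doubles at most $\ell$ times in the epoch, and $Q_{\tau+1,j}^k\le\ell E_e$. If (P) fires for learner $k$, then*
$$\sum_{t=s}^\tau P_t^k\ge(\Lambda-1)E_e/2 . \tag{10}$$
*No test fires in epoch $K$.*

*Proof.* The prices start with sum one, and (P) does not fire before $\tau$. This gives the first claim and $\lfloor Q_{\tau,j}^k/E_e\rfloor\le\log_2(d\Lambda)\le\ell-2$. One round adds at most $1/b\le E_e$ to $Q$, which gives the next two claims.

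The same step bound shows that a price at most doubles in one round. Hence
$$\sum_{t=s}^\tau\lambda_{t,j}^k(Q_{t+1,j}^k-Q_{t,j}^k)\ge\frac1{2d}\int_0^{Q_{\tau+1,j}^k}2^{\lfloor q/E_e\rfloor}\,dq\ge\frac{E_e}2\Big(\lambda_{\tau+1,j}^k-\frac1d\Big).$$
Summing over $j$ proves (10).

Epoch $K$ has no auditors. Also $g_t^K\ge0$ implies $P_t^K\le1$. So the total payment is at most $T\le E_K$, and (10) is impossible. □

Define the leader's *deficit* $D_t=(\phi_t-g_t^e)^+\in[0,1]$. Write $\mathcal D_e=\sum_{t=s}^\tau D_t$ and $\widehat E_e=\max\{E_e,E_*\}$.

**Lemma 10 (Epoch balance).** *For every $t'\in[s,\tau]$ and every resource $j$,*
$$\sum_{t=s}^{t'}(\phi_t-\mu_t^\top\bar x_t)\le\mathcal D_e+6\ell\widehat E_e-\frac1n\sum_k\sum_{t=s}^{t'}P_t^k,\qquad \sum_{t=s}^{t'}\big(C_{t,j}^\top\bar x_t/b-1\big)\le16\ell\widehat E_e .$$

*Proof.* Sum Lemma 8 over the active blocks of learner $k$, with $r=\max\{k,k^*\}$. By (5) and (6), the drift terms total at most $E_*$.

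If $k\le k^*$, the other terms total at most $4^k\cdot4\epsilon_{k^*}h_k=4E_*$. If $k>k^*$, apply (9) to the family of all blocks. The other terms then total at most
$$4a_k(2p_k4^k+\ell)\le8E_e+2\ell E_0 .$$
In both cases $\sum_t\alpha_{t,j}^k\le3\ell\widehat E_e$ for $j=0,\dots,d$.

By Lemma 9, resource $j$ uses the shortened look-back in at most $\ell$ blocks of the epoch. Apply the second part of Lemma 8 to those blocks. This gives $\sum_{t\le\tau}\alpha_{t,j}^k(w_{t,j}^k)\le4\ell\widehat E_e$, and so
$$\sum_{t=s}^\tau\chi_t^k\big(C_{t,j}^\top x_t^k/b-1\big)^+\le4Q_{\tau+1,j}^k+4\ell\widehat E_e\le8\ell\widehat E_e .$$

For rewards, (3) shows that every bid satisfies
$$\mu_t^\top x_t^k\ge g_t^k+P_t^k-\alpha_{t,0}^k\ge g_t^e+P_t^k-\alpha_{t,0}^k .$$
Now average over learners with the weights $\pi_t^k$. Every bidder has weight at least $1/n$, which gives the payment term. The leader has weight at most one and each auditor at most $1/n$, so the single-learner error bounds at most double. □

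## C Audits and the leader's deficit

Let $\bar\lambda$ be the leader's price vector in the last round of the run in which its sum is at most $\Lambda$. It is $\mathcal Z$-measurable. Prices never fall, so $\lambda_{t,j}^e\le\bar\lambda_j$ for $t\le\tau$. Put
$$\bar\omega_t(w)=\omega_{t,0}(w)+\sum_{j=1}^d\bar\lambda_j\,\omega_{t,j}(w).$$
By (6),
$$\sum_t\bar\omega_t(w)\le\Lambda bwV. \tag{11}$$
This is the step that removes $d$.

**Lemma 11 (Late epochs).** *If $e\ge k^*$, then $\mathcal D_e\le\Lambda E_*$, and test (A) does not fire in the epoch.*

*Proof.* Evaluate $F_t^e$ at $x_t^*$. Lemma 7 gives $D_t\le\bar\omega_t(h_e)$ for $t\le\tau$. The first claim follows from (11) and (5).

Suppose auditor $k$ bids $x$ in a round $t\le\tau$. By (3) and Lemma 7,
$$\begin{aligned}
g_t^k&\le(U_t^k)^\top x-4\sum_j\lambda_{t,j}^e\,v_{t,j}^k(x;h_k),\\
g_t^e\ge F_t^e(x)&\ge\mu_t^\top x-\sum_j\lambda_{t,j}^e\,(C_{t,j}^\top x/b-1)^+-\bar\omega_t(h_e).
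\end{aligned}$$
Subtracting gives
$$\chi_t^k(g_t^k-g_t^e)\le\alpha_{t,0}^k+\sum_{j\ge1}\bar\lambda_j\alpha_{t,j}^k+\bar\omega_t(h_e).$$
Apply Lemma 8 with $r=k$, and use $h_k\le h_e$. During the epoch, the running sum in a block $J$ is at most $8\Lambda a_k+2\sum_{t\in J}\bar\omega_t(h_e)$.

So a flagged block is active and has $\sum_{t\in J}\bar\omega_t(h_e)\ge4\Lambda a_k$. The blocks with this last property form a predictable family. By (11) and (5), it has at most $E_e/(4a_k)$ members. By (9) and (2), at most $4^e/2+\ell$ of them are active. This is below the threshold of (A). □

**Lemma 12 (Early epochs).** *If $e<k^*$, then $\mathcal D_e\le128\Lambda E_*+320\Lambda\ell^2E_e$.*

*Proof.* Fix a level $k\ge k^*$. For a round $t$ in a level-$k$ block with first round $u$, put
$$\beta_t=4\bar\omega_t(h_k)+\sum_j\lambda_{u,j}^k\,\omega_{t,j}(h_k),\qquad \gamma_t=\sum_j\lambda_{t,j}^k\,\omega_{t,j}(p_kh_k).$$
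Each resource either still has its price from round $u$ or uses the shortened look-back. Evaluating (3) at $x_t^*$ and applying Lemma 7 therefore gives, in active blocks and for $t\le\tau$,
$$g_t^k\ge\phi_t-\beta_t-\gamma_t . \tag{12}$$
Bound each auditor price by its value in round $\tau$. Then Lemma 9, (6) and (11) give
$$\sum_{t=s}^\tau\beta_t\le5\Lambda bh_kV,\qquad \sum_{t=s}^\tau\gamma_t\le p_k\Lambda bh_kV . \tag{13}$$

*Counting blocks.* Call a level-$k$ block $J$

- *heavy* if $\sum_{t\in J}D_t>32\Lambda a_k$,
- *rough* if $\sum_{t\in J}\beta_t>8\Lambda a_k$,
- *spoiled* if $\sum_{t\in J}\gamma_t>8\Lambda a_k$.

Heaviness is $\mathcal Z$-measurable. Roughness depends only on $\mathcal Z$ and the auditor's prices at the start of the block. So the heavy blocks that are not rough form a predictable family. Being spoiled may depend on the block's own coin, and we count those blocks pathwise.

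Let $z=bh_kV/a_k$, and consider the blocks contained in $[s,\tau]$. By (13), at most $5z/8$ are rough and at most $p_kz/8$ are spoiled. At most $4^e+\ell+1$ are flagged, because (A) does not fire before $\tau$.

In an active block, (12) gives
$$\chi_t^k(g_t^k-g_t^e)=(g_t^k-g_t^e)^+\ge D_t-\beta_t-\gamma_t .$$
So an active heavy block that is not rough is flagged or spoiled. Let $\nu_k$ count the heavy blocks contained in $[s,\tau]$. By (9),
$$\nu_k\le\frac{5z}8+\frac2{p_k}\Big(4^e+2\ell+1+\frac{p_kz}8\Big).$$
At most one more heavy block meets the epoch. By (2) and (5),
$$a_k(\nu_k+1)\le bh_kV+(4\ell+5)E_e\le4^{k^*-k}E_*+5\ell E_e . \tag{14}$$

*Covering the epoch.* Start with the level-$k^*$ blocks that meet $[s,\tau]$. Replace each heavy block by its at most four sub-blocks of the next level that meet $[s,\tau]$, and repeat. A level-$K$ block is never heavy, since $D_t\le1$ and $h_K=a_K$. So the process ends with a cover by blocks that are not heavy. Therefore
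$$\mathcal D_e\le32\Lambda\Big(4^{k^*}a_{k^*}+\sum_{k=k^*}^{K-1}4a_{k+1}(\nu_k+1)\Big)\le32\Lambda\Big(E_*+\frac83E_*+10\ell^2E_e\Big).$$
The last step uses $4a_{k+1}=2a_k$ and (14). □

## D Proof of Theorem 1

A real arm is pulled only when every total consumption is at most $B-1$. One pull adds at most one. So every budget holds, and $\tau_B=T+1$.

Let $\sigma$ be the first round after which some total consumption exceeds $B-1$, or $T$ if there is none. The algorithm agrees with the unstopped process through round $\sigma$. Let $f$ be the index of the epoch containing $\sigma$. By Lemma 9, $f\le K$. Put
$$A=\sum_{t\le\sigma}(\phi_t-\mu_t^\top\bar x_t),\qquad W=\max_j\Big(\sum_{t\le\sigma}\big(C_{t,j}^\top\bar x_t/b-1\big)\Big)^+ .$$

**Summing the epochs.** By Lemma 11, each epoch with $k^*\le e<f$ was ended by (P). Lemma 10 and (10) give
$$A+W\le\sum_{e\le f}\big(\mathcal D_e+22\ell\widehat E_e\big)-\sum_{k^*\le e<f}\frac{(\Lambda-1)E_e}{2n}.$$
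Each subtracted term is at least $44\ell E_e=22\ell\widehat E_{e+1}$. These terms cancel the overhead of every epoch after $k^*$. Lemmas 11 and 12, with $\sum_{e<k^*}E_e\le E_*$, now give
$$A+W\le22\ell nE_*+128\Lambda nE_*+320\Lambda\ell^2E_*=O(\ell^4E_*). \tag{15}$$

**Noise and the null tail.** We have $\epsilon_0T\le E_0$ and $2\ell/(b\epsilon_0)\le H/\epsilon_0=E_0$. Item 4 of Lemma 6 gives
$$\sum_{t\le\sigma}R_t\ge\sum_{t\le\sigma}\mu_t^\top\bar x_t-2E_0 .$$
Suppose $\sigma<T$, and let $j$ be a resource whose total exceeds $B-1$. Put $Y=\sum_{t\le\sigma}C_{t,j}^\top\bar x_t/b$, so that $Y\le\sigma+W$. Item 4 gives
$$bT-1<(1+\epsilon_0)bY+\ell/\epsilon_0 .$$
Thus $T<(1+\epsilon_0)Y+E_0$, which implies $T-Y\le2E_0$. Hence $T-\sigma\le W+2E_0$. This inequality also holds if $\sigma=T$.

Since $\phi_t\le1$, we obtain
$$\sum_{t\le T}\phi_t-\sum_{t\le\sigma}R_t\le A+W+4E_0 .$$
Combine this with (1), (5), (15) and $1/b\le\sqrt{T/b}$. This proves the high-probability bound. The failure event adds at most $\delta T$ in expectation. □

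## E Lower bounds

The first step is the standard hidden-arm argument (Auer et al., 2002; Besbes et al., 2014), with the mean $p$ kept explicit. A policy that has stopped is regarded as playing the null arm.

**Lemma 13 (Hidden arm).** *Let $m'=m-1\ge2$, $0<p\le3/4$, $0<\epsilon\le1/6$, and $h=\lceil m'/(360p\epsilon^2)\rceil$. Split the horizon into stretches of $h$ rounds, the last possibly shorter. Each stretch has an independent, uniformly chosen good real arm. A pull reveals only a Bernoulli bit, with mean $p(1-\epsilon)$ for the good arm and $p$ for the other real arms. Then every policy makes at most $7T/12$ good pulls in expectation.*

*Proof.* Fix a stretch $J$ and the good arms elsewhere. Let $\mathbb E_i$ refer to good arm $i$ in $J$, and $\mathbb E_0$ to no good arm in $J$. Let $N_i$ count the pulls of $i$ in $J$, and let $N_i'$ omit the last round of $J$. The count $N_i$ is fixed before the last bit is seen.

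With $q=p(1-\epsilon)$, the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le5p\epsilon^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_iN_i\le\mathbb E_0N_i+|J|\sqrt{5p\epsilon^2\,\mathbb E_0N_i'/2}.$$
Average over $i$, using Jensen's inequality and $\sum_iN_i'\le h-1$. The average is at most $|J|(1/m'+1/12)\le7|J|/12$. □

**Proof of Theorem 3.** Only one resource is used. For a drift allowance $\bar V$, choose
$$\epsilon=\min\Big\{\frac16,\ \max\Big\{\Big(\frac{m'}{360pT}\Big)^{1/2},\Big(\frac{m'\bar V}{360p^2T}\Big)^{1/3}\Big\}\Big\}.$$
If $\epsilon$ is at most the square-root term, then $h\ge T$ and nothing drifts. Otherwise the bit means have total variation at most $p\epsilon T/h\le360p^2\epsilon^3T/m'\le\bar V$.

*Reward drift.* Take $p=1/2$ and $\bar V=\bar V_1$. A real arm earns one minus its bit and consumes nothing, so $V_2=\Gamma_b=0$. By Lemma 13, the average regret is at least
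$$5\epsilon T/24=\Omega\big(\min\{T,(m\bar V_1)^{1/3}T^{2/3}\}\big).$$

*Consumption drift.* Take $p=3b/2$ and $\bar V=\bar V_2$. A real arm earns one and consumes its bit. Write $q=p(1-\epsilon)\ge5b/4$. Then $\phi_t=b/q$ and $\mathrm{LP}(B)=B/q$, so $V_1=\Gamma_b=0$.

Let $B'=\lfloor B\rfloor+1$. Let $N$ and $N_g$ count the real pulls and the good pulls through round $\min\{\tau_B,T\}$. Their total consumption is at most $B'$ and has mean $p\,\mathbb EN-p\epsilon\,\mathbb EN_g$. By Lemma 13, the policy earns at most $B'/p+7\epsilon T/12$ on average.

A planner that always pulls the good arm consumes $\min\{Y,B'\}$, where $Y\sim\mathrm{Bin}(T,q)$. For $B\ge8$ we have $\mathbb EY-B'\ge B/8$ and $\mathrm{Var}\,Y\le3B/2$. The inequality $(y-a)^+\le y^2/(4a)$, valid for $a>0$, gives $\mathbb E(B'-Y)^+\le3$. Discarding the crossing pull,
$$\mathrm{OPT}\ge(B'-3)/q-1\ge(B'-3)(1+\epsilon)/p-1 .$$
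Since $B/p=2T/3$, the average regret is at least $\epsilon T/12-3T/B$. Also $\epsilon\ge\min\{1/6,(270B)^{-1/2}\}$. So for $B\ge B_0$, the regret is at least
$$\epsilon T/24=\Omega\big(\min\{T,\ \sqrt{mT/b}+(m\bar V_2/b^2)^{1/3}T^{2/3}\}\big).$$

*Allocation gap.* We rescale the two-world example of Anonymous (2026). All real arms are identical. In the first half they earn $1/2$ and consume $3b$, deterministically. The reward per unit consumed is then $\rho=1/(6b)$. In the second half this ratio is $\rho(1+\eta)$ in one world and $\rho(1-\eta)$ in the other, where
$$\eta=\min\big\{1/4,\ 12\bar\Gamma/T,\ \max\{2\bar V_1,\ \bar V_2/(4b)\}\big\}.$$
If $\eta\le2\bar V_1$, multiply the reward by $1\pm\eta$, which gives $V_1=\eta/2$. Otherwise divide the consumption by $1\pm\eta$, which gives $V_2\le4b\eta\le\bar V_2$.

All real-arm consumptions lie in $[2b,4b]$, so either half can absorb the whole budget. The two LP values are $\rho B(1+\eta)$ and $\rho B$, while $\sum_t\phi_t=\rho B(1\pm\eta/2)$. Hence $\Gamma_b=\eta T/12\le\bar\Gamma$ in both worlds. Rounding loses at most one pull, so $\mathrm{OPT}\ge\mathrm{LP}(B)-1$.

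The policy's expected spending $y$ on counted first-half pulls is the same in both worlds. It earns at most $\rho y+\rho(1\pm\eta)(B-y)$. The two regrets therefore sum to at least $\rho\eta B-2$, and one of them is at least $\eta T/12-1$. The previous construction gives regret bounded below by a positive constant, which absorbs the $-1$. The largest of the three bounds is $\Omega(\mathcal M)$.

*Upper bound.* Regret is at most $T$. By Theorem 1, it remains to show $\Gamma_b\le T(V_1+V_2/b)$. Let $x$ be the time average of an optimal global solution. In every round $t$,
$$C_{t,j}^\top x\le b+V_2,\qquad \mu_t^\top x\ge\mathrm{LP}(B)/T-V_1 .$$
Mix $x$ with the null arm, keeping weight $b/(b+V_2)$ on $x$. The mixture is feasible in round $t$. So $\phi_t\ge\mathrm{LP}(B)/T-V_1-V_2/b$, and summing over $t$ finishes the proof. □

**Proof of Proposition 4.** Use Lemma 13 with $p=b/(1-\epsilon)$. Every real arm earns one. Assign the stretches to the resources cyclically. In each stretch, a real arm consumes its bit of the assigned resource and exactly $b$ of every other resource.

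The good arm is always feasible, so $\phi_t=1$ and $V_1=\Gamma_b=0$. Each resource is assigned at most $T/(hd)+1$ stretches. Hence
$$V_2\le2p\epsilon\Big(\frac T{hd}+1\Big)\le\frac{720p^2\epsilon^3T}{m'd}+2p\epsilon .$$
This is at most $\bar V_2$ when $\epsilon$ is a small enough universal multiple of $\min\{1,\ \bar V_2/b,\ (md\bar V_2/(b^2T))^{1/3}\}$.

Suppose $x_t$ puts mass $z$ on the null arm and mass $y$ on the real arms that are not good. The round-$t$ term in the proposition equals
$$z+\Big(\frac{\epsilon y}{1-\epsilon}-z\Big)^+=\max\Big\{z,\frac{\epsilon y}{1-\epsilon}\Big\}\ge\epsilon(y+z).$$
By Lemma 13, the expected sum is at least $5\epsilon T/12$ on average over the good arms. Some choice of good arms attains this value. □
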